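# On the Randomness Needed by Blockwise Inexact Alternate Minimization with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**
Lapucci and Sortino showed that alternating an Armijo gradient step with exact minimization over an ℓ₀-penalized block yields stationary cluster points, with no proximal term. We determine how far this result extends when each gradient step moves only some blocks of the smooth variables, chosen independently of the problem. For an arbitrary random order of the blocks, we compute the worst-case probability of failure exactly. Every deterministic order of partial updates can fail to have a stationary cluster point, and random reshuffling guarantees that some cluster point is stationary, but not that all are. With $p$ blocks of unrestricted size, updated one at a time, reaching accuracy $\varepsilon$ almost surely requires in the worst case at least $(2L\Delta/\varepsilon^2-1)\,p\log_2p$ random bits on average, however many iterations are allowed. Here $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. For $L\ge1$ and small $\varepsilon$, independent sampling matches this bound up to a factor depending only on the line search. The lower bounds hold for strongly convex losses with condition number arbitrarily close to one.

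**Keywords** Sparse optimization · Block coordinate descent · Lower bounds · Randomness complexity

**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}\;F(x,y)=f(x,y)+\eta\|y\|_0,\tag{1}$$

where $f$ is smooth, $\eta>0$, and $\|y\|_0$ counts the nonzero entries of $y$. Following [1, 2], we call $(x,y)$ *stationary* if

$$\nabla_xf(x,y)=0,\qquad \frac{\partial f(x,y)}{\partial y_i}=0\quad\text{whenever }y_i\ne0.\tag{2}$$

Lapucci and Sortino [1] alternate an Armijo step in $x$ with a global minimization in $y$. They prove that, for coercive $f$, all cluster points are stationary. Unlike the PALM algorithm [3], their method has no proximal term. They also note that any gradient-related direction may be used for $x$.

A natural next step is to split $x$ into blocks and move only some of them before recomputing $y$. For radial basis function (RBF) regression, one of the applications in [1], center-by-center schemes are known to converge when $\eta=0$ [4]. For convex problems, random block gradient steps alternated with an exact step are analyzed in [5]. With proximal terms and Lipschitz gradients, any order that visits every block in each window of fixed length gives stationary cluster points [6, Theorem 2.3].

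We show that, once the proximal term is removed, the order must be *unpredictable*. For block orders chosen independently of the problem, we prove the following.

- The worst-case probabilities that some cluster point, or every cluster point, violates (2) are given by two exact formulas (Proposition 1).
- Independent sampling cannot be derandomized. Under the normalization in the abstract, it uses the least possible number of random bits up to a constant factor, even among orders that take arbitrarily many iterations (Proposition 2). The dimension of the hard instances grows with $L\Delta/\varepsilon^2$.
- If the Armijo constant is below $1/2$, then for each number of blocks a single least-squares problem defeats all deterministic orders of partial updates, from suitable starting points (Proposition 3).
- In sparse RBF regression, the cyclic order fails from an open set of starting points, for almost every dataset and an explicit range of parameters (Proposition 4).

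The closest earlier negative result is Powell's example [7] of cycling for three exactly minimized blocks of a nonconvex function. We borrow its idea that a block may jump at vanishing cost near a tie. Wright [8] remarks that a random order should escape that example. On convex quadratics without penalty, the cyclic order can be polynomially slower than the random one [9], but it converges. The analysis of independent sampling goes back to [10] and covers nonsmooth difference-of-convex objectives [11]; our upper bound on random bits is that standard argument. Randomization is also known to be necessary for dimension-free guarantees in Lipschitz nonconvex optimization [12], which is a different model. To our knowledge, neither the characterization for arbitrary orders nor the lower bound on random bits was known.

Section 2 presents the algorithm, and Sect. 3 contains the two main results. Section 4 treats least squares and RBF regression. Section 5 gives an example in three variables, which can be read first. Section 6 concludes.

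## 2 Blockwise Inexact Alternate Minimization

Write $x=(x_1,\dots,x_p)$ with $p\ge2$ blocks, and let $[p]=\{1,\dots,p\}$. For $I\subseteq[p]$, the projection $P_I$ sets to zero the blocks outside $I$. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$-th unit vector, and we put $e_0=0$.

---

**Algorithm 1** `Blockwise Inexact Alternate Minimization`

**Input:** $x^0\in\mathbb R^n$; $\beta,\gamma\in(0,1)$; nonempty sets $I_0,I_1,\ldots\subseteq[p]$

**for** $k=0,1,\dots$ **do**

1. Compute $y^k\in\arg\min_yF(x^k,y)$
2. Set $d^k=-P_{I_k}g^k$, where $g^k=\nabla_xf(x^k,y^k)$
3. Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k+td^k,y^k)\le f(x^k,y^k)-\gamma t\|d^k\|^2$
4. Set $x^{k+1}=x^k+\alpha_kd^k$

**end for**

---

With $I_k=[p]$ for all $k$, this is the method of [1], preceded by one $y$-step. The parameters $p,\beta,\gamma$ are fixed throughout.

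A *schedule* is a random sequence $(I_k)$ whose law is arbitrary but does not depend on the problem. Deterministic sequences are included. Let $W_k=(I_0,\dots,I_{k-1})$ be the history at time $k$. An *instance* consists of the dimensions, $f$, $\eta$, $x^0$, and a rule that breaks ties in step 1 as a function of $W_k$. Thus $x^k$, $y^k$ and $g^k$ are functions of $W_k$.

The behavior of the method is governed by

$$u_k=\min_{j\in[p]}\mathbb P(j\in I_k\mid W_k).\tag{3}$$

This quantity vanishes exactly when the history reveals a block that will not be updated next.

The lower bounds will not rely on bad conditioning or on the tie-breaking rule. For $L>0$ and $\delta\in(0,1)$, call an instance *$(L,\delta)$-regular* if $f$ is $C^\infty$,

$$(1-\delta)L\,\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}\quad\text{everywhere},$$

and step 1 has a unique solution at every iteration, for every sequence $(I_k)$.

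**Remark 1** Rules that inspect the gradient are not schedules. For example, choosing the block with the largest partial gradient gives a gradient-related direction, which is covered by [1], but it requires the whole gradient at each iteration.

## 3 Convergence Analysis

All instances are required to satisfy the hypothesis of [1].

**Assumption 1** The function $f$ is continuously differentiable and coercive.

We first record what the argument of [1] gives for an arbitrary sequence of blocks.

**Lemma 1** *For every sequence $(I_k)$, the iterates are bounded and $d^k\to0$. All cluster points are stationary if and only if $g^k\to0$. At least one is stationary if and only if $\liminf_k\|g^k\|=0$.*

*Proof* Steps 1 and 3 give

$$F(x^{k+1},y^{k+1})\le F(x^k,y^k)-\gamma\alpha_k\|d^k\|^2.\tag{4}$$

Hence $f(x^k,y^k)\le F(x^0,y^0)$, so the iterates and the directions are bounded. Fix $\varepsilon>0$. By uniform continuity of $\nabla f$ on bounded sets, there is $\bar t\in(0,1]$ such that

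$$\|\nabla_xf(x^k+td^k,y^k)-g^k\|\le(1-\gamma)\varepsilon\qquad\text{for all }k\text{ and }t\in[0,\bar t].$$

If $\|d^k\|\ge\varepsilon$, the mean value theorem shows that every $t\le\bar t$ passes the Armijo test, so $\alpha_k\ge\beta\bar t$. By (4), this happens only finitely often. Thus $d^k\to0$.

Let a subsequence converge to $(\bar x,\bar y)$. If $\bar y_i\neq0$, then eventually $y_i^k\ne0$ along the subsequence, and optimality of $y^k$ gives $\partial f(x^k,y^k)/\partial y_i=0$. So the second condition in (2) always holds at $(\bar x,\bar y)$. The first holds exactly when $g^k\to0$ along the subsequence. Both equivalences follow by compactness. □

**Remark 2** A proximal term in step 1 would leave the proof of $d^k\to0$ intact and would also force $y^{k+1}-y^k\to0$. Then $g^{k+1}-g^k\to0$, and the cyclic order would give $g^k\to0$. The need for randomness proved below is therefore a cost of removing the proximal term.

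A *word* is a finite sequence of nonempty subsets of $[p]$. A *predictor* is a map $\pi$ from words to $\{0,1,\dots,p\}$. It *bets* at time $k$ if $\pi(W_k)\ne0$, and it *loses* at time $k$ if $\pi(W_k)\in I_k$. A bet is thus a claim that a given block will not be updated next.

The following lemma turns any predictor into an optimization problem, in which each lost bet costs about $\varepsilon^2/(2L)$ of the initial gap.

**Lemma 2** *Let $\pi$ be a predictor, $M\ge1$ an integer, $L,\varepsilon>0$ and $\delta\in(0,1)$. There is an $(L,\delta)$-regular instance, with blocks of dimension $M+1$ and $m=pM$, such that*

$$F(x^0,y^0)-\min F\le(1+\delta)\frac{M\varepsilon^2}{2L}\tag{5}$$

*and the following holds for every sequence $(I_k)$: if $\pi$ bets at time $k$ and has lost fewer than $M$ times before time $k$, then $\|g^k\|>\varepsilon$.*

*Proof* We first build a quadratic instance that uses ties, and then remove the ties.

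*Step 1: a constant step size.* Choose $\Lambda\in((1-\delta)L,L)$ and $a>\varepsilon$ such that $a^2/\Lambda<(1+\delta)\varepsilon^2/L$ and neither $1/\Lambda$ nor $2(1-\gamma)/\Lambda$ is an integer power of $\beta$. Let $\alpha$ be the largest element of $\{1,\beta,\beta^2,\dots\}$ below $2(1-\gamma)/\Lambda$. Then $\theta=|1-\alpha\Lambda|$ lies in $(0,1)$.

Suppose that a function has Hessian within $\delta_0<\Lambda$ of $\Lambda\,\mathrm{Id}$ everywhere. By Taylor's theorem, for $d^k\ne0$ its Armijo test reads $t\le2(1-\gamma)/\lambda$ for some $\lambda$ with $|\lambda-\Lambda|\le\delta_0$. Fix $\delta_0>0$ so small that every such function satisfies the Hessian bounds required for regularity and has

$$x^{k+1}=x^k+\alpha d^k\quad\text{for all }k.\tag{6}$$

*Step 2: a quadratic instance.* For $\kappa\in(0,1/2)$, put $s=a/(\Lambda\kappa)$ and $\eta=\Lambda s^2/2$. For $z,v\in\mathbb R^p$, define

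$$q(z,v)=\frac\Lambda2\Big(\|z-\kappa v\|^2+(1-2\kappa^2)\|v\|^2+\kappa^2(\mathbf 1^\top v)^2-2s\,\mathbf 1^\top v\Big).$$

Fix $\kappa$ so small that $\|\nabla^2q-\Lambda\,\mathrm{Id}\|\le\delta_0/2$ and

$$\Delta_1:=\frac{a^2}{2\Lambda(1-\kappa^2)}<(1+\delta)\frac{\varepsilon^2}{2L}.\tag{7}$$

If $\|v\|_0=\ell\ge1$, then $\|v\|^2\ge(\mathbf 1^\top v)^2/\ell$. Dropping the first square and minimizing over $\mathbf 1^\top v$, we obtain

$$q(z,v)+\eta\ell\ge\eta\ell\Big(1-\frac1{1+(\ell-2)\kappa^2}\Big).$$

The right side is nonnegative for $\ell\ge2$ and equals $-\Delta_1$ for $\ell=1$. Moreover, $q(z,0)\ge0$ and $q(0,ce_j)+\eta=\frac\Lambda2(c-s)^2$ for $j\in[p]$. Consequently:

- $q(z,v)+\eta\|v\|_0\ge-\Delta_1$ everywhere;
- at $z=0$, each point $v=se_j$ with $j\in\{0,\dots,p\}$ minimizes $q(0,v)+\eta\|v\|_0$, with value $0$, and $\nabla_zq(0,se_j)=-ae_j$.

Now take $M$ independent copies,

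$$f_0(z,y)=\sum_{i=0}^{M-1}q(z^{(i)},v^{(i)}),\qquad y=(v^{(0)},\dots,v^{(M-1)}).$$

Block $j$ consists of the $j$-th coordinates of all the vectors $z^{(i)}$. Start at $z=0$, so that the initial gap is at most $M\Delta_1$.

We maintain the following invariant: if $\pi$ has lost $i<M$ times before time $k$, then $z^{(i')}=0$ for all $i'\ge i$. At such a time, choose

$$v^{(i)}=se_{\pi(W_k)},\qquad v^{(i')}=0\quad(i'>i).$$

Make all other choices of minimizers by any fixed rule. The gradient vanishes on the copies $i'>i$ and equals $-ae_{\pi(W_k)}$ on copy $i$. Hence $z^{(i)}$ moves only if $\pi$ loses at time $k$, and the invariant is preserved. If $\pi$ bets at time $k$, then $\|\nabla_zf_0\|\ge a>\varepsilon$.

For each word $w$, let $(z^w,y^w)$ be the iterate produced by this rule after history $w$.

*Step 3: removing the ties.* We add one coordinate $t_j$ to each block $j$. The vector $t\in\mathbb R^p$ will record the history. For a small $\omega\in(0,\delta_0/2]$, we construct

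$$f(z,t,y)=f_0(z,y)+\frac\Lambda2\|t\|^2+\sum_wh_w(t,y),$$

$$h_w(t,y)=\chi_w(t)\Big(\langle\xi_w,t-t^w\rangle-c_w\,e^{-\|y-y^w\|^2}\Big),$$

where the sum runs over all words. Here $c_w>0$, $\xi_w\in\mathbb R^p$, and $\chi_w$ is a smooth cutoff that equals $1$ near $t^w$ and is supported in a closed ball $B_w$ centered at $t^w$. The centers are defined by

$$t^\varnothing=\omega\mathbf 1,\qquad t^{wI}=t^w-\alpha P_I(\Lambda t^w+\xi_w).\tag{8}$$

Enumerate the words as $w_1,w_2,\dots$. We require that

(i) the balls $B_w$ are pairwise disjoint;

(ii) $h_{w_i}$ and its derivatives up to order $i+1$ have norm at most $\omega2^{-i}$ everywhere.

To achieve this, let $\nu_j(w)$ count the letters of $w$ that contain $j$, and call $\sum_j\nu_j(w)$ the weight of $w$. There are finitely many words of each weight. The open cells

$$U_\nu=\{t:\ \omega\theta^{\nu_j+1/2}<|t_j|<\omega\theta^{\nu_j-1/2}\text{ for all }j\},\qquad\nu\in\{0,1,\dots\}^p,$$

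are pairwise disjoint, and $t\mapsto t-\alpha\Lambda P_It$ maps $U_{\nu(w)}$ onto $U_{\nu(wI)}$.

We proceed by increasing weight, keeping all centers defined so far distinct and in their cells, that is, $t^w\in U_{\nu(w)}$. When a weight is reached, the centers of all words of that weight are already defined. Choose disjoint balls around them, inside their cells, and choose the cutoffs.

Then treat these words one at a time. For all sufficiently small $\xi_w$ and $c_w$, condition (ii) holds and every $t^{wI}$ lies in its cell. Different sets $I$ lead to different cells. A coincidence between $t^{wI}$ and one of the finitely many centers already defined confines $\xi_w$ to a proper affine subspace, because $P_I\ne0$. We choose $\xi_w$ outside these subspaces. This completes the induction. Balls of different weights lie in different cells, so (i) holds.

By (ii), the sum $h=\sum_wh_w$ is $C^\infty$, can be differentiated term by term, and satisfies $|h|\le\omega$ and $\|\nabla^2h\|\le\omega$. Thus (6) and the Hessian bounds hold for $f$. By (i),

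$$h(t^w,y)=-c_we^{-\|y-y^w\|^2},\qquad\nabla_th(t^w,y)=\xi_w.$$

Start at $(z,t)=(0,t^\varnothing)$, and suppose that history $w$ leads to $(z^w,t^w)$. The point $y^w$ minimizes $f_0(z^w,\cdot)+\eta\|\cdot\|_0$ and is the only minimizer of $h(t^w,\cdot)$. It is therefore the unique solution of step 1. Since $\nabla_zf=\nabla_zf_0$, equations (6) and (8) show that updating $I$ leads to $(z^{wI},t^{wI})$.

By induction, the instance is regular and inherits the gradient bound of Step 2. Its initial gap is at most $M\Delta_1+\Lambda p\omega^2/2+2\omega$. By (7), this gives (5) for small $\omega$. □

We will use Lévy's extension of the Borel–Cantelli lemmas [13, Sect. 12.15]: if each event $A_k$ is determined by $W_{k+1}$, then almost surely infinitely many $A_k$ occur if and only if $\sum_k\mathbb P(A_k\mid W_k)=\infty$.

Let $\pi^*$ be a predictor that always bets on a block attaining the minimum in (3), defined arbitrarily on histories of probability zero. Its conditional probability of losing at time $k$ is $u_k$.

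**Proposition 1** *For every schedule,*

$$\sup_{\text{instances}}\mathbb P(\text{some cluster point is not stationary})=\mathbb P\Big(\liminf_{k\to\infty}u_k=0\Big),\tag{9}$$

$$\sup_{\text{instances}}\mathbb P(\text{no cluster point is stationary})=\mathbb P\Big(\sum_{k=0}^\infty u_k<\infty\Big).\tag{10}$$

*For any $L>0$ and $\delta\in(0,1)$, both suprema are unchanged when restricted to $(L,\delta)$-regular instances.*

*Proof* Fix an instance and $\varepsilon>0$, and let $A_k=\{\|d^k\|\ge\varepsilon/\sqrt p\}$. If $\|g^k\|\ge\varepsilon$, some block of $g^k$ has norm at least $\varepsilon/\sqrt p$, so $\mathbb P(A_k\mid W_k)\ge u_k$. By Lemma 1, only finitely many $A_k$ occur. Lévy's lemma then gives

$$\sum_{k:\ \|g^k\|\ge\varepsilon}u_k<\infty$$

almost surely, simultaneously for all rational $\varepsilon>0$. Hence $\liminf u_k>0$ forces $g^k\to0$, and $\sum u_k=\infty$ forces $\liminf\|g^k\|=0$. By Lemma 1, this proves "$\le$" in (9) and (10).

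For "$\ge$" in (10), apply Lemma 2 to $\pi^*$. If $\pi^*$ loses fewer than $M$ times in total, then $\|g^k\|>\varepsilon$ for all $k$, and no cluster point is stationary. By Lévy's lemma, the probability of this event tends to $\mathbb P(\sum u_k<\infty)$ as $M\to\infty$.

For "$\ge$" in (9), consider the predictor that, having placed $i$ bets so far, bets on $\pi^*(W_k)$ if $u_k\le2^{-i}$ and does not bet otherwise. Its expected number of losses is at most $2$, so it loses at least $M$ times with probability at most $2/M$. It bets infinitely often whenever $\liminf u_k=0$. On the instance of Lemma 2, we therefore have $\|g^k\|>\varepsilon$ infinitely often with probability at least $\mathbb P(\liminf u_k=0)-2/M$. Let $M\to\infty$. □

Table 1 applies Proposition 1 to the usual orders. Its first row shows that, among deterministic schedules, the conclusion of [1] holds only for those that eventually coincide with the method of [1]. Its last row contrasts with the smooth case, where Markov orders are known to converge under mixing assumptions [14].

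**Table 1** Guarantees that hold almost surely on every instance

| Schedule | $u_k$ | All cluster points stationary | Some cluster point stationary |
|---|---|---|---|
| Deterministic | $1$ if $I_k=[p]$, else $0$ | iff $I_k=[p]$ eventually | iff $I_k=[p]$ infinitely often |
| One random permutation, repeated | $0$ for $k\ge1$ | no | no |
| New uniform permutation in each sweep | $1/p$ if $p$ divides $k$, else $0$ | no | yes |
| Independent uniform blocks | $1/p$ | yes | yes |
| Irreducible Markov chain on $[p]$ | least entry of the current transition row, for $k\ge1$ | iff all rows are strictly positive | iff some row is strictly positive |

We next quantify the randomness required. Let $H$ denote Shannon entropy. All logarithms are in base $2$.

**Lemma 3** *Let $1\le b<p$ be an integer, and let $I$ be a random subset of $[p]$ with $|I|\le b$. Put $u=\min_j\mathbb P(j\in I)$ and $r=\max\{2,p/b\}$. Then $H(I)\ge u\,r\log r$.*

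*Proof* Let $P^*$ be the probability of the most likely value of $I$. That value misses some block, so $u\le1-P^*$. If $P^*\le1/2$, then $H(I)\ge\log(1/P^*)\ge2(1-P^*)$. If $P^*\ge1/2$, then $H(I)$ is at least the binary entropy of $P^*$, which is at least $2(1-P^*)$ by concavity. Thus $H(I)\ge2u$.

It remains to prove $H(I)\ge u(p/b)\log(p/b)$ for $u>0$. Enlarging $I$ deterministically to size $b$ does not increase $H(I)$ or decrease $u$, so assume $|I|=b$. The numbers $\rho_j=\mathbb P(j\in I)$ lie in $[u,1]$ and sum to $b$, so $u\le b/p$. Since $\mathbb P(I=S)\le\rho_j$ for $j\in S$,

$$bH(I)=\sum_j\sum_{S\ni j}\mathbb P(I=S)\log\frac1{\mathbb P(I=S)}\ge\sum_j\rho_j\log\frac1{\rho_j}\ge\sum_j\frac{1-\rho_j}{1-u}\,u\log\frac1u.$$

The last step uses concavity of $\rho\log(1/\rho)$ on $[u,1]$. Now $\sum_j(1-\rho_j)=p-b$, and $\log(1/u)/(1-u)$ is decreasing on $(0,1)$. The right side is therefore at least $pu\log(p/b)$. □

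Suppose that the schedule is produced by a procedure that reads independent fair bits one at a time, and outputs each $I_k$ after almost surely finitely many bits. Let

$$T=\inf\{k:\|g^k\|\le\varepsilon\},$$

which corresponds to the stopping test used in [1]. Let $R$ be the number of bits read to produce all $I_k$ with $k<T$. Denote by $\mathcal C(L,\Delta)$ the class of instances with $L$-Lipschitz $\nabla f$ and $F(x^0,y^0)-\min F\le\Delta$.

**Proposition 2** *Let $L,\Delta,\varepsilon>0$ and $\delta\in(0,1)$. Let $1\le b<p$ be an integer, and put $r=\max\{2,p/b\}$.*

*(a) For every schedule with $|I_k|\le b$ for all $k$, there is an $(L,\delta)$-regular instance in $\mathcal C(L,\Delta)$ on which*

$$\mathbb E R\ \ge\ \Big(\Big\lceil\frac{2L\Delta}{\varepsilon^2}\Big\rceil-1\Big)\,r\log r\cdot\mathbb P(T<\infty).\tag{11}$$

*(b) Let $\bar r<2r$ be the least power of two with $\bar r\ge r$. There is a schedule with $|I_k|\le b$ such that, on every instance in $\mathcal C(L,\Delta)$, $T$ is finite almost surely and*

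$$\mathbb E R\le\frac{\Delta}{c\,\varepsilon^2}\,\bar r\log\bar r,\qquad c=\gamma\min\Big\{1,\frac{2\beta(1-\gamma)}L\Big\}.\tag{12}$$

*If $L=1$ and $\gamma\le1/2$, then (12) holds with $c=1/2$.*

*Proof* (a) Let $M=\lceil2L\Delta/\varepsilon^2\rceil-1$. The case $M=0$ is trivial, so assume $M\ge1$. Since $M\varepsilon^2/(2L)<\Delta$, Lemma 2 applied to $\pi^*$, with $\delta$ decreased if necessary, gives a regular instance in $\mathcal C(L,\Delta)$. If $T<\infty$ on this instance, then $\pi^*$ loses at least $M$ times before time $T$.

Put $T_K=\min\{T,K\}$. The event $\{k<T_K\}$ is determined by $W_k$, so

$$\mathbb E\sum_{k<T_K}u_k=\mathbb E\,\#\{k<T_K:\pi^*\text{ loses at time }k\}\ge M\,\mathbb P(T\le K).$$

Let $H_k$ be the entropy of the conditional law of $I_k$ given the observed value of $W_k$. The chain rule for entropy and Lemma 3 give

$$H(W_{T_K})=\mathbb E\sum_{k<T_K}H_k\ge M\,r\log r\cdot\mathbb P(T\le K).$$

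We finish with the classical argument of Knuth and Yao [15]. The bit strings that can be read up to the completion of $W_{T_K}$ form a prefix-free set, and one of length $\ell$ occurs with probability $2^{-\ell}$. The expected length of the string thus equals its entropy. The string determines $W_{T_K}$, so $\mathbb ER\ge H(W_{T_K})$. Let $K\to\infty$.

(b) Cover $[p]$ by a list of $\bar r$ nonempty sets of size at most $b$. At each iteration, draw one of them uniformly with $\log\bar r$ new bits. Then $\mathbb E[\|d^k\|^2\mid W_k]\ge\|g^k\|^2/\bar r$.

Every step $t\le2(1-\gamma)/L$ passes the Armijo test, so (4) gives a decrease of at least $c\|d^k\|^2$. If $L=1$ and $\gamma\le1/2$, the unit step is accepted and gives a decrease of at least $\|d^k\|^2/2$. Summing over $k<T$ and taking expectations, we get $\Delta\ge c\,\varepsilon^2\,\mathbb ET/\bar r$. Since $R=T\log\bar r$, the bound follows. □

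For $L\ge1$ and $\varepsilon^2\le L\Delta$, the optimal worst-case expected number of random bits for almost sure termination is therefore

$$\Theta\big(L\Delta\varepsilon^{-2}\,r\log r\big),$$

with constants depending only on $\beta$ and $\gamma$. If $L=1$, $\gamma\le1/2$ and $r$ is a power of two, even the leading constant is exact: the optimum lies between $(2\Delta/\varepsilon^2-1)\,r\log r$ and $(2\Delta/\varepsilon^2)\,r\log r$.

## 4 Applications

The function in Lemma 2 depends on the schedule and is built with cutoff functions. One might hope that deterministic orders are safe for analytic losses. We show that they can fail on two standard models.

### 4.1 Sparse Least Squares

Up to an additive constant, every strongly convex quadratic is a least-squares loss. The loss below is fixed before the schedule is chosen.

**Proposition 3** *Let $\gamma<1/2$ and $\delta\in(0,1)$. There are a quadratic $f$ with $\|\nabla^2f-\mathrm{Id}\|\le\delta$ and constants $\eta,a>0$ with the following property. For every deterministic schedule, there is a starting point from which step 1 always has a unique solution and $\|g^k\|\ge a$ whenever $I_k\ne[p]$.*

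*Proof* Block $j$ consists of a scalar $z_j$ and $p$ planar vectors, which we call registers. Denote all the registers by $t_i=(t_i',t_i'')$, $i=1,\dots,D$, where $D=p^2$. Put $z_0=0$. For $\sigma\in\{\pm1\}^D$, let $J(\sigma)\in\{0,\dots,p\}$ be the number of positive entries of $\sigma$ modulo $p+1$.

For each $\sigma$, the vector $y$ has a group of $N=2D$ entries $y^\pm_{\sigma,i}$, whose sum we denote by $S_\sigma$. Define

$$Q(y)=\tfrac12\|y\|^2-\rho\sum_\sigma S_\sigma^2+\tfrac\rho2(\mathbf 1^\top y)^2-\mathbf 1^\top y,\qquad\eta=\frac1{2(1-\rho(N-1))},$$

$$\begin{aligned}f(x,y)={}&\tfrac12\|x\|^2+\tfrac{\kappa^2}2\sum_i\big((t_i')^2+10(t_i'')^2\big)+Q(y)\\&-\kappa\sum_\sigma\Big(z_{J(\sigma)}S_\sigma+\sum_i(t_i'+\sigma_it_i'')(y^+_{\sigma,i}-y^-_{\sigma,i})\Big).\end{aligned}$$

Fix $\rho\in(0,1/(2N))$ with $\|\nabla^2Q-\mathrm{Id}\|\le\delta/2$. For small $\kappa>0$, the Hessian bound holds, $2\kappa^2\le1$, and $1+10\kappa^2\le2(1-\gamma)$. The last inequality ensures that the unit step is always accepted.

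*The optimal support is one full group.* Consider an index set with $s\ge1$ elements, of which $s_\sigma$ lie in group $\sigma$. Put

$$\bar s=\max_\sigma s_\sigma,\qquad w=\sum_\sigma\frac{s_\sigma}{1-2\rho s_\sigma}\le\frac{s}{1-2\rho\bar s}.$$

By the Sherman–Morrison formula, the minimum of $Q+\eta s$ over vectors supported in this set is

$$\eta s-\frac{w}{2(1+\rho w)}\ \ge\ s\Big(\eta-\frac1{2(1-\rho(2\bar s-s))}\Big).$$

If the set is exactly one full group, equality holds and the value is negative. Otherwise $2\bar s-s\le N-1$ and the value is nonnegative. The empty set has value zero. By continuity, we can fix $\kappa$ so small that every optimal support in step 1 is a full group whenever $\|x\|_\infty\le1$.

*The registers select the group.* Let $\|x\|_\infty\le1$ and $z=0$, and suppose that all register entries are nonzero. The minimizer of $f(x,\cdot)$ supported in group $\sigma$ is

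$$y^\pm_{\sigma,i}=\frac1{1-\rho N}\pm\kappa(t_i'+\sigma_it_i'').$$

Its value is $-\kappa^2\sum_i(t_i'+\sigma_it_i'')^2$ plus a term independent of $\sigma$. Step 1 therefore has a unique solution, given by $\sigma_i=\operatorname{sign}(t_i''/t_i')$. At this solution,

$$\nabla_zf=-a\,e_{J(\sigma)},\qquad a=\frac{\kappa N}{1-\rho N}.\tag{13}$$

*A register can produce any sequence of signs.* When its block is updated, register $i$ becomes

$$\kappa^2\big(t_i'+2\sigma_it_i'',\ \ 2\sigma_it_i'-8t_i''\big).$$

Its slope $\tau=t_i''/t_i'$ is thus mapped to

$$\Phi(\tau)=\frac{2\operatorname{sign}\tau-8\tau}{1+2|\tau|}.$$

This function maps each of $E_+=[1/10,1/2]$ and $E_-=-E_+$ continuously onto $[-1,1]$, which contains both intervals. Taking successive preimages, we see that every finite itinerary through $E_+$ and $E_-$ is followed by a nonempty compact set of initial slopes. By intersecting these nested sets, every infinite itinerary is followed by some slope. Starting with such a slope and $t_i'=1$, we always have $0<t_i'\le1$ and $0<|t_i''|\le1/2$.

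*The starting point.* Choose $j_k\in[p]\setminus I_k$ if this set is nonempty, and $j_k=0$ otherwise. Each block contains $p$ registers, so changing signs within one block can give $J$ any value. We can therefore choose sign vectors $\sigma^k$ such that $J(\sigma^k)=j_k$ and $\sigma^{k+1}$ agrees with $\sigma^k$ outside the blocks in $I_k$.

Initialize each register so that it has the prescribed sign at time $0$ and after each update of its block, and set $z=0$. By induction, step 1 selects group $\sigma^k$ at time $k$, and $z$ stays zero by (13), since $j_k\notin I_k$. Finally, (13) gives $\|g^k\|\ge a$ whenever $j_k\ne0$. □

### 4.2 Sparse RBF Regression

The starting points in Proposition 3 are special. For the cyclic order, failure also occurs on an open set, in the Gaussian RBF model of [1, Sect. 4.2].

Given sites $s_1,\dots,s_N\in\mathbb R^d$ and responses $v\in\mathbb R^N$, put $\varphi(c)=(e^{-\|s_i-c\|^2})_{i=1}^N$. The blocks $x_j\in\mathbb R^d$ are the centers, $y\in\mathbb R^p$ contains the weights, and

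$$f(x,y)=\Big\|\sum_{j=1}^py_j\varphi(x_j)-v\Big\|^2+\mu\big(\|x\|^2+\|y\|^2\big).$$

Optimizing the weight of a single center placed at $c$, with all other weights zero, reduces $f$ by

$$\psi(c)=\frac{\langle\varphi(c),v\rangle^2}{\|\varphi(c)\|^2+\mu}.$$

**Proposition 4** *Suppose that $0<\mu<\min\{1/2,1-\gamma\}$, that $\nabla\psi(0)\ne0$, and that*

$$\frac{\mu}{2\|\varphi(0)\|^2+\mu}\,\psi(0)<\eta<\psi(0).\tag{14}$$

*Update one center at a time, in the cyclic order $1,\dots,p$. There is a nonempty open set of starting points from which step 1 always has a unique solution, $x^k\to0$, and $\|g^k\|\to\|\nabla\psi(0)\|$. In particular, no cluster point is stationary.*

*Proof* At $x=0$, optimizing $\ell$ weights reduces $f$ by

$$\Gamma_\ell=\frac{\ell\,\langle\varphi(0),v\rangle^2}{\ell\|\varphi(0)\|^2+\mu}.$$

This sequence is concave, and (14) says that $\Gamma_2-\Gamma_1<\eta<\Gamma_1$. Hence $\ell=1$ is the only minimizer of $\eta\ell-\Gamma_\ell$. By continuity, there is $r_0>0$ such that, for $\|x\|<r_0$, step 1 activates exactly one center, namely one that maximizes $\psi(x_j)$. Choose $C>0$ such that

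$$|\psi(c)-\psi(0)-\langle\nabla\psi(0),c\rangle|\le C\|c\|^2\qquad\text{for }\|c\|<r_0.$$

An inactive center enters $f$ only through $\mu\|x_j\|^2$. Since $\mu<1-\gamma$, updating it takes the unit step and multiplies it by $\theta=1-2\mu\in(0,1)$.

Put $h_j=-\langle\nabla\psi(0),x_j^0\rangle$. Consider the starting points with $\|x^0\|<r_0$ for which each term of the list

$$h_1,\dots,h_p,\ \theta h_1,\dots,\theta h_p\tag{15}$$

exceeds the next by more than $2C\|x^0\|^2$. This set is open. To see that it is nonempty, choose centers with $h_1>\dots>h_p>\theta h_1>0$ and scale them by a small positive factor.

Suppose that only inactive centers have been updated so far, that $i$ sweeps are complete, and that center $j$ is next. List the centers cyclically, starting from $j$. Their values of $-\langle\nabla\psi(0),\cdot\rangle$ are $\theta^i$ times $p$ consecutive terms of (15). The last value is the smallest, by more than $2C\theta^i\|x^0\|^2$, while each Taylor remainder is at most $C\theta^{2i}\|x^0\|^2$. The cyclic predecessor of $j$ is therefore the unique maximizer of $\psi$, and center $j$ is inactive.

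By induction, every update acts on an inactive center, so $x^k\to0$. The partial gradient is $2\mu x_j^k$ for an inactive center. For the active center, whose weight is optimal, it is $2\mu x_j^k-\nabla\psi(x_j^k)$. Thus $\|g^k\|\to\|\nabla\psi(0)\|$, and Lemma 1 applies. □

The condition $\nabla\psi(0)\ne0$ holds for almost every dataset. Indeed, $\nabla\psi(0)$ is analytic in the data, and it is nonzero when $v=\mathbf 1$ and all sites equal the same nonzero point. The condition implies $\psi(0)>0$, so the interval (14) is then nonempty. The example keeps inactive centers in the model, so it does not apply to the pruning variant mentioned in [1].

## 5 A Worked Example

In place of numerical experiments, we give a run that can be checked by hand. Take two scalar blocks, updated alternately starting from the first. Let $\gamma\le1/2$, $\eta=1/2$, and

$$f(x_1,x_2,y)=\tfrac12\big(x_1^2+x_2^2+y^2+x_1y-x_1x_2-x_2y+x_2\big)-y.$$

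The Hessian has eigenvalues $2,\tfrac12,\tfrac12$. The unit step is always accepted and minimizes $f$ exactly along the chosen coordinate. With $c=1+(x_2-x_1)/2$, step 1 returns $y=0$ if $|c|<1$ and $y=c$ if $|c|>1$.

Start anywhere in the open triangle $0<x_2<x_1<4$, and write $s=x_2$. Then $y=0$, and the first update sets $x_1=s/2$. Now $y=1+s/4$, and the second update sets $x_2=3s/8$. The new point is again in the triangle, so the pattern repeats and $x^k\to0$.

The cluster points are $(0,0,0)$, where $\nabla_xf=(0,\tfrac12)$, and $(0,0,1)$, where $\nabla_xf=(\tfrac12,0)$. Neither is stationary. Each exact $y$-step moves the large partial derivative to the block that has just been updated.

## 6 Conclusions

We determined which problem-independent block orders preserve the convergence of inexact alternate minimization without proximal terms, when $y$ is recomputed after every partial step. On all instances, almost surely every cluster point is stationary exactly when $\liminf u_k>0$ almost surely. The weaker guarantee of one stationary cluster point holds exactly when $\sum u_k=\infty$ almost surely. Under the normalization stated after Proposition 2, independent sampling uses the optimal number of random bits up to a constant factor, whereas the proximal variant needs none.

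The bound on random bits uses blocks whose dimension grows with $L\Delta/\varepsilon^2$. The corresponding question in fixed dimension remains open. We also make no negative claim about penalty decomposition subproblems, whose $y$-step is separable.
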